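\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts}
\usepackage{algorithmic}
\usepackage{cite}

\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newtheorem{definition}{Definition}
\newtheorem{result}{Result}

\begin{document}

\title{A Short Proof of Global Convergence for the Variational Learning of Membership-Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study gives a short proof of the theorem of Kumar, Zhang, Fischer, and Freudenthaler that their learning algorithm for membership-mappings converges to a unique fixed point. The proof applies one elementary fact twice: in regularized least squares, neither the fit nor the residual is longer than the data. Applied to the training data, the fact yields a fixed point. Applied to the residual at that fixed point, it yields geometric convergence and uniqueness. No matrix decomposition, inversion lemma, eigenvalue estimate, or derivative is required. The argument holds under a weaker condition than the original one and for every nonnegative initial value. The accompanying min-max robustness theorem is obtained from the same normal equations.
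\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{egularized} least squares requires a regularization parameter, and this parameter is often computed by a fixed-point iteration. An iteration based on the norms of the residual and of the solution was analyzed in~\cite{Bazan}. The method of~\cite{JinZou} estimates the noise level along with the parameter, and an iteration that maximizes the evidence was developed in~\cite{Sanders}. Uniqueness of the limit is not automatic for such schemes. The equations of~\cite{Sanders}, for instance, typically have several solutions.

An iteration of this kind arises in the learning of membership-mappings~\cite{Conceptualization}, which are kernel based fuzzy models for data representation. Kumar, Zhang, Fischer, and Freudenthaler~\cite{Source} use these models for secure distributed deep learning. Their algorithm repeatedly sets the regularization parameter to the current mean squared error plus an offset $\tau$. Their main theorem~\cite[Result~3]{Source} states that the iterations converge to a unique fixed point once $\tau$ exceeds an explicit threshold. Its proof expresses the error in singular value coordinates, bounds the resulting function and its derivative by spectral estimates, and concludes by contraction. The same sequence of statements (range, derivative bound, existence, convergence) reappears for kernel affine hull machines in~\cite[Theorem~1]{KAHM}, and these machines have since been used for federated learning~\cite{Operator}. We know of no other proofs of the theorem.

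The purpose of this study is to show that the theorem follows directly from the normal equations, so that neither a formula for the error nor its derivative is needed. The study provides
\begin{enumerate}
\item a proof of convergence and uniqueness in four displayed formulas, under a weaker condition on $\tau$,
\item a convergence test for the learning algorithm that requires no singular value decomposition,
\item short proofs of the two companion statements of~\cite{Source}, on the error function and on robustness. The convergence proof uses neither of them.
\end{enumerate}

The ingredients are classical. The inequality on fit and residual is a linear case of the firm nonexpansiveness of proximal maps~\cite{Moreau}. The estimate comparing two regularization parameters is a linear case of a standard consequence of the resolvent identity~\cite[Ch.~23]{BauschkeCombettes}. Both are proved here. Existence of a fixed point comes from the intermediate value theorem, as in~\cite{Source}. The link between regularization and robustness, and the rank-one worst-case perturbation, are due to~\cite{ElGhaoui,Chandrasekaran}. The contribution here is the observation that the resolvent estimate, taken \emph{at the fixed point}, replaces the whole spectral analysis.

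Section~\ref{sec_review} recalls the algorithm and the theorem. Section~\ref{sec_results} states the results, whose proofs are in the appendices. Section~\ref{sec_evaluation} compares the two convergence proofs, and Section~\ref{sec_conclusion} concludes.

\section{Review of the Learning of Membership-Mappings}\label{sec_review}
Only definitions and the statement to be proved are taken from~\cite{Source}.

\subsection{Notations and Definitions}
\begin{itemize}
\item Let $N,M,p\in\mathbb{N}$ with $M\leq N$, and let $\mathrm{y}_1,\ldots,\mathrm{y}_p\in\mathbb{R}^N$ be the data vectors.
\item Let $A\in\mathbb{R}^{N\times M}$ be arbitrary, and let $K\in\mathbb{R}^{M\times M}$ be symmetric positive definite. In~\cite{Source}, these are the kernel matrices $K_{\mathrm{xa}}$ and $K_{\mathrm{aa}}$.
\item Let $\tau>0$ be the offset, and let $t\geq0$ be the inverse precision, written $\beta^{-1}$ in~\cite{Source}.
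\item For matrices or vectors of equal size, let $\langle W,Z\rangle:=\mathrm{tr}(W^TZ)$ and $\|Z\|^2:=\langle Z,Z\rangle$.
\end{itemize}

\begin{definition}[Estimation Algorithm~\cite{Source}]
For $t\geq0$, the parameters and their mean squared error are
\begin{IEEEeqnarray}{rCl}
\alpha_j(t) & := & \left(A^TA+(\tau+t)K\right)^{-1}A^T\mathrm{y}_j, \label{eq_alpha}\\
\mathcal{R}(t) & := & \frac{1}{pN}\sum_{j=1}^p\|\mathrm{y}_j-A\alpha_j(t)\|^2. \label{eq_R}
\end{IEEEeqnarray}
The algorithm consists of the iterations
\begin{IEEEeqnarray}{rCl}
t_{n+1} & = & \mathcal{R}(t_n),\quad n=0,1,2,\ldots \label{eq_iteration}
\end{IEEEeqnarray}
\end{definition}

The matrix inverted in (\ref{eq_alpha}) is positive definite, so $\mathcal{R}$ is a rational function without poles on $[0,\infty)$. To treat all $j$ at once, put
\begin{IEEEeqnarray*}{rCl}
Y & := & (pN)^{-1/2}\,[\,\mathrm{y}_1\;\cdots\;\mathrm{y}_p\,],\\
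X_t & := & (pN)^{-1/2}\,[\,\alpha_1(t)\;\cdots\;\alpha_p(t)\,],\\
E_t & := & Y-AX_t,\qquad u:=\|Y\|^2.
\end{IEEEeqnarray*}
Thus $u$ is the mean square of the data, and $\mathcal{R}(t)=\|E_t\|^2$. Equation (\ref{eq_alpha}) becomes the normal equations, in either of the forms
\begin{IEEEeqnarray}{rCl}
\left(A^TA+(\tau+t)K\right)X_t & = & A^TY, \label{eq_normal_1}\\
(\tau+t)KX_t & = & A^TE_t. \label{eq_normal_2}
\end{IEEEeqnarray}

\subsection{The Convergence Theorem}\label{sec_known}
The threshold in~\cite{Source} refers to a singular value decomposition
\begin{equation}
A=U\begin{bmatrix}S\\0\end{bmatrix}V^T,\qquad
\begin{bmatrix}b_j^1\\ b_j^2\end{bmatrix}:=U^T\mathrm{y}_j, \label{eq_svd}
\end{equation}
where $U$ and $V$ are orthogonal, $S$ is diagonal, and $b_j^1\in\mathbb{R}^M$. Let $\ell:=\frac{1}{pN}\sum_j\|b_j^2\|^2$. The numbers $\ell$ and $u$ are called $\beta^{-1}|_{low}$ and $\beta^{-1}|_{up}$ there. The theorem~\cite[Result~3]{Source} asserts that if
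\begin{equation}
\tau>2u-\ell\quad\text{and}\quad t_0\in(\ell,u), \label{eq_old}
\end{equation}
then the iterations (\ref{eq_iteration}) converge to the unique fixed point of $\mathcal{R}$. The function (\ref{eq_R}) is displayed in~\cite{Source} in the coordinates (\ref{eq_svd}); Appendix~\ref{app_forms} checks that the two expressions agree.

\section{Convergence and Robustness from the Normal Equations}\label{sec_results}
\subsection{Convergence Analysis}
Changing the regularization parameter changes the residual by the regularized fit of a multiple of the old residual. A fit is never longer than its data, and this gives the following result.

\begin{result}[Convergence]\label{res_convergence}
If $\tau>u$, then $\mathcal{R}$ has exactly one fixed point $\hat t$ in $[0,\infty)$. It lies in $[0,u]$, and for every $t_0\geq0$ the iterations (\ref{eq_iteration}) satisfy
\begin{equation}
|t_n-\hat t|\leq k^n|t_0-\hat t|,\qquad k:=\frac{u+\hat t}{\tau+\hat t}<1. \label{eq_rate}
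\end{equation}
\end{result}
\begin{IEEEproof}
See Appendix~\ref{app_convergence}.
\end{IEEEproof}

Result~\ref{res_convergence} contains the theorem of Section~\ref{sec_known}. Indeed, $0\leq\ell\leq u$ because $U$ is orthogonal, so (\ref{eq_old}) implies $\tau>u>0$. The limit is then positive, as an inverse precision should be: $E_{\hat t}=0$ would give $X_{\hat t}=0$ by (\ref{eq_normal_2}), and hence $Y=0$.

The convergence statement of~\cite[Theorem~1]{KAHM} is also a special case. There $A$ is the square root of the kernel matrix, $K=I$, and $\tau\geq2u>0$, so that $k\leq2/3$.

Some condition on $\tau$ is necessary. For $N=M=p=1$, $A=1$, $K=1/10$, $\mathrm{y}_1=6$, and $\tau=1$, the function $\mathcal{R}(t)=36(t+1)^2/(t+11)^2$ has the three fixed points $1$, $4$, and $9$. The threshold $u$ is not claimed to be the smallest possible.

The earlier proof rests on the following properties~\cite[Result~2]{Source}. They are no longer needed, and are recovered only for completeness.

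\begin{result}[Properties of the Error Function]\label{res_properties}
If $A^TY\neq0$, then for all $\tau>0$ and $t>0$,
\begin{equation}
\ell<\mathcal{R}(t)<u,\qquad 0<\frac{\dd\mathcal{R}(t)}{\dd t}<\frac{2(u-\ell)}{\tau+t},
\end{equation}
and $\mathcal{R}$ has a fixed point in $(\ell,u)$.
\end{result}
\begin{IEEEproof}
See Appendix~\ref{app_properties}.
\end{IEEEproof}

The assumption $A^TY\neq0$ is implicit in~\cite{Source}, since otherwise $\mathcal{R}$ is constantly equal to $u$. Result~\ref{res_convergence} does not require it.

\subsection{Learning Algorithm}
For membership-mappings, the offset is $\tau=\sigma^2\tau_1$, where $\sigma^2$ is the variance parameter of the kernel and $\tau_1>0$ does not depend on $\sigma^2$. Algorithm~1 of~\cite{Source} computes the decomposition (\ref{eq_svd}) and then chooses $\sigma^2$ so that $\tau>2u-\ell$. Result~\ref{res_convergence} covers that choice. It also permits the same rule with $u$ as the threshold:
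\begin{algorithmic}
\IF{$\tau_1>u$}
\STATE $\sigma^2=1$
\ELSE
\STATE $\sigma^2=1.1\,u/\tau_1$
\ENDIF
\end{algorithmic}
The iterations may then start at $t_0=0$, and no decomposition is needed to certify their convergence. This rule can select a different $\sigma^2$, and therefore a different model. Its effect on predictive accuracy is not examined here.

\subsection{Robustness Analysis}
Following~\cite{Source}, let $A$ be perturbed by $\Delta_xK^{1/2}$ and $\mathrm{y}_j$ by $\Delta\mathrm{y}_j$, and write $\Delta=[\,\Delta_x\;\;\Delta\mathrm{y}_j\,]$. For a bound $\delta_m$ on the Frobenius norm of $\Delta$, the worst-case residual of $z\in\mathbb{R}^M$ is
\begin{equation}
J(z):=\max_{\|\Delta\|\leq\delta_m}\left\|(A+\Delta_xK^{1/2})z-(\mathrm{y}_j+\Delta\mathrm{y}_j)\right\|. \label{eq_J}
\end{equation}

\begin{result}[Robustness]\label{res_robustness}
Let $t\geq0$, $\mathrm{y}_j\neq0$, and
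\begin{equation}
\delta_m=\frac{\sqrt{1+\|K^{1/2}\alpha_j(t)\|^2}}{\left\|\left((\tau+t)I+AK^{-1}A^T\right)^{-1}\mathrm{y}_j\right\|}. \label{eq_delta}
\end{equation}
Then $\alpha_j(t)$ is the unique minimizer of $J$.
\end{result}
\begin{IEEEproof}
See Appendix~\ref{app_robustness}.
\end{IEEEproof}

The case $t=\hat t$ is~\cite[Result~4]{Source}.

\section{Evaluation of the Proof}\label{sec_evaluation}
Table~\ref{table_comparison} lists what each convergence proof uses, starting from the algorithm (\ref{eq_alpha})--(\ref{eq_iteration}). The proof in~\cite{Source} occupies its Section~IV-A and Appendices~B and~C, with more than twenty displayed formulas. The present proof is Appendix~\ref{app_convergence}.

\begin{table}[!t]
\caption{Comparison of the Convergence Proofs\label{table_comparison}}
\centering
\begin{tabular}{|l||c||c|}
\hline
 & \bfseries Proof in~\cite{Source} & \bfseries Appendix~\ref{app_convergence}\\
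\hline
Singular value decomposition & yes & no\\
Matrix inversion lemma & yes & no\\
Matrix square root & yes & no\\
Spectral estimates & yes & no\\
Derivative of $\mathcal{R}$ & yes & no\\
Mean value theorem & yes & no\\
Intermediate value theorem & yes & yes\\
\hline
Condition on the offset & $\tau>2u-\ell$ & $\tau>u$\\
Initial values & $(\ell,u)$ & $[0,\infty)$\\
\hline
\end{tabular}
\end{table}

Two choices account for the difference.
\begin{itemize}
\item Residuals are compared before their norms are taken. Their difference is governed by the normal equations again, so one inequality controls both their size and their variation.
\item The comparison is made with the fixed point only. There the squared norm of the residual equals $\hat t$, so the same number $\hat t$ appears in the numerator and the denominator of $k$. The requirement $k<1$ is then exactly $\tau>u$, and no lower bound $\ell$ is needed.
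\end{itemize}

\section{Concluding Remarks}\label{sec_conclusion}
The global convergence of the variational learning of membership-mappings follows from the fact that a regularized fit and its residual have a nonnegative inner product. The resulting proof is shorter than the original one and gives a stronger statement. It uses no property of the kernel beyond positive definiteness, and so applies equally to kernel affine hull machines.

\appendices
\section{Proof of Result~\ref{res_convergence}}\label{app_convergence}
\paragraph{Fit and residual}
Suppose that $(A^TA+\lambda K)W=A^TZ$ with $\lambda>0$. Then $\langle AW,Z-AW\rangle=\lambda\langle W,KW\rangle\geq0$. Expanding the squared norm of $Z=AW+(Z-AW)$ gives
\begin{equation}
\|AW\|^2+\|Z-AW\|^2\leq\|Z\|^2. \label{eq_key}
\end{equation}

\paragraph{Existence}
By (\ref{eq_normal_1}), inequality (\ref{eq_key}) applies to $W=X_t$ and $Z=Y$. Hence $0\leq\mathcal{R}(t)=\|E_t\|^2\leq u$ for all $t\geq0$. As $\mathcal{R}$ is continuous, the intermediate value theorem gives a fixed point $\hat t\in[0,u]$.

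\paragraph{Convergence and uniqueness}
Let $t\geq0$. Subtract (\ref{eq_normal_1}) at $t$ from (\ref{eq_normal_1}) at $\hat t$, and then use (\ref{eq_normal_2}):
\begin{IEEEeqnarray}{rCl}
\left(A^TA+(\tau+t)K\right)(X_{\hat t}-X_t) & = & (t-\hat t)KX_{\hat t} \nonumber\\
& = & \frac{t-\hat t}{\tau+\hat t}\,A^TE_{\hat t}. \IEEEeqnarraynumspace
\end{IEEEeqnarray}
Thus (\ref{eq_key}) applies to $W=X_{\hat t}-X_t$ and $Z=\frac{t-\hat t}{\tau+\hat t}E_{\hat t}$. Here $AW=E_t-E_{\hat t}$, so
\begin{equation}
\|E_t-E_{\hat t}\|\leq\frac{|t-\hat t|}{\tau+\hat t}\,\|E_{\hat t}\|.
\end{equation}
Since $\|E_{\hat t}\|^2=\hat t$ and $\|E_t\|\,\|E_{\hat t}\|\leq u$,
\begin{IEEEeqnarray}{rCl}
|\mathcal{R}(t)-\hat t| & = & \left|\,\|E_t\|^2-\|E_{\hat t}\|^2\right| \nonumber\\
& \leq & \left(\|E_t\|+\|E_{\hat t}\|\right)\|E_t-E_{\hat t}\| \nonumber\\
& \leq & \frac{u+\hat t}{\tau+\hat t}\,|t-\hat t|\;=\;k\,|t-\hat t|. \label{eq_contraction}
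\end{IEEEeqnarray}
The condition $\tau>u$ means that $k<1$. Iterating (\ref{eq_contraction}) gives (\ref{eq_rate}). If $t$ is any fixed point, then (\ref{eq_contraction}) forces $t=\hat t$.\hfill\IEEEQED

\section{Equivalent Forms of the Error Function}\label{app_forms}
Put $\lambda=\tau+t$. Multiplying (\ref{eq_normal_2}) by $AK^{-1}$ gives $\lambda(Y-E_t)=AK^{-1}A^TE_t$, that is,
\begin{equation}
E_t=\lambda\left(\lambda I+AK^{-1}A^T\right)^{-1}Y. \label{eq_residual}
\end{equation}
By (\ref{eq_svd}), the matrix $U^TAK^{-1}A^TU$ is block diagonal with blocks $SV^TK^{-1}VS$ and $0$. Therefore $\mathcal{R}(t)=\|U^TE_t\|^2$ equals
\begin{equation*}
\ell+\frac{\lambda^2}{pN}\sum_{j=1}^p(b_j^1)^T\left(\lambda I+SV^TK^{-1}VS\right)^{-2}b_j^1,
\end{equation*}
which is the expression used in~\cite{Source}.

\section{Proof of Result~\ref{res_properties}}\label{app_properties}
Let $t\geq0$ and $\lambda=\tau+t$. Since $A^TY\neq0$, the normal equations give $X_t\neq0$ and $A^TE_t\neq0$.

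\setcounter{paragraph}{0}
\paragraph{Range}
We have $\langle AX_t,E_t\rangle=\lambda\langle X_t,KX_t\rangle>0$ and $Y=AX_t+E_t$, so $\mathcal{R}(t)<u$. Let $P$ be the orthogonal projector onto the span of the first $M$ columns of $U$, and put $Z=PE_t$. As $PA=A$, we have $A^TZ=A^TE_t\neq0$ and $(I-P)E_t=(I-P)Y$. The last matrix has squared norm $\ell$. Hence $\mathcal{R}(t)-\ell=\|Z\|^2>0$.

\paragraph{Derivative}
Put $W=-\lambda\,\dd X_t/\dd t$. Differentiating (\ref{eq_normal_1}) gives $(A^TA+\lambda K)W=\lambda KX_t=A^TZ$. In particular $W\neq0$, and
\begin{equation*}
\frac{\lambda}{2}\,\frac{\dd\mathcal{R}(t)}{\dd t}=\langle E_t,AW\rangle=\langle Z,AW\rangle.
\end{equation*}
The right side equals $\langle(A^TA+\lambda K)W,W\rangle>0$. By the Cauchy--Schwarz inequality and (\ref{eq_key}), it is at most $\|Z\|^2=\mathcal{R}(t)-\ell<u-\ell$.

\paragraph{Fixed point}
The existence step of Appendix~\ref{app_convergence} holds for every $\tau>0$. A fixed point is a value of $\mathcal{R}$, and so lies in $(\ell,u)$.\hfill\IEEEQED

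\section{Proof of Result~\ref{res_robustness}}\label{app_robustness}
Put $\lambda=\tau+t$, $a=\alpha_j(t)$, $r=\mathrm{y}_j-Aa$, and
\begin{equation*}
v(z)=\begin{bmatrix}K^{1/2}z\\-1\end{bmatrix}.
\end{equation*}
Then $J(z)$ is the maximum of $\|\mathrm{y}_j-Az-\Delta v(z)\|$ over $\|\Delta\|\leq\delta_m$. The $j$-th column of (\ref{eq_residual}) shows that $r\neq0$ and that (\ref{eq_delta}) reads $\delta_m\|r\|=\lambda\|v(a)\|$. By (\ref{eq_normal_2}), $A^Tr=\lambda Ka$. Consequently, for every $z$,
\begin{equation}
r^T(\mathrm{y}_j-Az)+\lambda\,v(a)^Tv(z)=r^T\mathrm{y}_j+\lambda=:c. \label{eq_constant}
\end{equation}
The triangle inequality and (\ref{eq_constant}) at $z=a$ give
\begin{equation*}
\|r\|\,J(a)\leq\|r\|^2+\delta_m\|r\|\,\|v(a)\|=c.
\end{equation*}
For $z\neq a$, take $\Delta=-\delta_m\,r\,v(z)^T/(\|r\|\,\|v(z)\|)$, which has norm $\delta_m$. The Cauchy--Schwarz inequality and (\ref{eq_constant}) give
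\begin{IEEEeqnarray*}{rCl}
\|r\|\,J(z) & \geq & r^T\left(\mathrm{y}_j-Az-\Delta v(z)\right)\\
& = & r^T(\mathrm{y}_j-Az)+\lambda\|v(a)\|\,\|v(z)\|\;>\;c.
\end{IEEEeqnarray*}
The last inequality is strict because $v(a)$ and $v(z)$ are distinct vectors with last entry $-1$, and thus are not parallel. Hence $J(z)>J(a)$.\hfill\IEEEQED

\begin{thebibliography}{11}

\bibitem{Bazan}
F.~S.~V. Baz\'an, ``Fixed-point iterations in determining the Tikhonov regularization parameter,'' \emph{Inverse Problems}, vol.~24, no.~3, 035001, 2008.

\bibitem{JinZou}
B.~Jin and J.~Zou, ``Augmented Tikhonov regularization,'' \emph{Inverse Problems}, vol.~25, no.~2, 025001, 2009.

\bibitem{Sanders}
T.~Sanders, R.~B. Platte, and R.~D. Skeel, ``Effective new methods for automated parameter selection in regularized inverse problems,'' arXiv:1812.11449.

\bibitem{Conceptualization}
M.~Kumar, B.~A. Moser, L.~Fischer, and B.~Freudenthaler, ``Membership-mappings for data representation learning: Measure theoretic conceptualization,'' arXiv:2104.07060, 2021.

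\bibitem{Source}
M.~Kumar, W.~Zhang, L.~Fischer, and B.~Freudenthaler, ``Membership-mappings for practical secure distributed deep learning,'' arXiv:2204.05765, 2022.

\bibitem{KAHM}
M.~Kumar, B.~A. Moser, and L.~Fischer, ``On mitigating the utility-loss in differentially private learning: A new perspective by a geometrically inspired kernel approach,'' \emph{J. Artif. Intell. Res.}, vol.~79, pp.~515--567, 2024.

\bibitem{Operator}
M.~Kumar, M.~Brucker, A.~Valentinitsch, A.~Husakovic, A.~Abbas, M.~Gei{\ss}, and B.~A. Moser, ``Operator-theoretic framework for gradient-free federated learning,'' arXiv:2512.01025, 2025.

\bibitem{Moreau}
J.-J. Moreau, ``Proximit\'e et dualit\'e dans un espace hilbertien,'' \emph{Bull. Soc. Math. France}, vol.~93, pp.~273--299, 1965.

\bibitem{BauschkeCombettes}
H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd~ed. Springer, 2017.

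\bibitem{ElGhaoui}
L.~El~Ghaoui and H.~Lebret, ``Robust solutions to least-squares problems with uncertain data,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~18, no.~4, pp.~1035--1064, 1997.

\bibitem{Chandrasekaran}
S.~Chandrasekaran, G.~H. Golub, M.~Gu, and A.~H. Sayed, ``Worst-case parameter estimation with bounded model uncertainties,'' in \emph{Proc. American Control Conference}, Albuquerque, NM, 1997.

\end{thebibliography}

\end{document}
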